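# When the Mole Is a Hydra: Dependent Shortcuts, Safe Peeling Orders, and a Sharp Threshold for Partial Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear model of Alavi (2026), editing away one more shortcut can hurt individual groups but never lowers worst-group accuracy. That guarantee assumes that the shortcuts are independent given the label. We ask how much dependence it survives, for population logistic regression with shortcuts drawn from an Ising model.

An order of edits protects the worst group for every model on a dependency graph if and only if its elimination width is at most two. Other orders can produce a *Hydra effect*, in which a removed shortcut is replaced by weak proxies of greater total weight. On a tree, sensitivity-based discovery can start from a classifier that is correct on every group and drive its worst-group margin to $-\infty$ exponentially fast. The threshold for unbounded amplification is Dobrushin's coefficient $\alpha=1$. For $\alpha<1$, amplification is bounded on every graph, independently of the number of shortcuts, and for every $\alpha>1$ it is unbounded. Exact monotonicity returns when $\alpha$ is below a constant that depends only on the accuracy of the core. The main tool is an entrywise bound on inverse covariance matrices of Ising models that holds throughout the Dobrushin regime.

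## 1 Introduction

A classifier that relies on *shortcuts* fails when their correlation with the label changes (Geirhos et al., 2020). One remedy is to train on edits that randomize them. An edit bank seldom covers every shortcut, and suppressing one can increase reliance on another, the Whac-a-Mole effect of Li et al. (2023).

Alavi (2026, Theorem 1 and Corollary 2) showed that in a stylized linear model this effect spares the worst group. Each uncovered shortcut keeps its own log-odds as its logistic weight, so every new edit raises the smallest margin. Partial coverage is then safe for worst-group accuracy. This supports the PEEL procedure, which repeatedly covers the shortcuts that the current model uses and retrains.

The argument needs the shortcuts to be independent given the label. A background, however, comes with lighting, reflections and nearby objects. These cues may carry no weight while the background is available, and they survive an edit that replaces only the background. **Can the proxies of a removed shortcut do more harm to the worst group than the shortcut did?** They carry less information than it did, and for the Bayes classifier the answer is no. For logistic regression the answer is yes.

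**Contributions.**

- **Safe orders** (Theorem 2, Corollary 3). We characterize the orders of edits along which worst-group accuracy is monotone for all models on a graph. Such an order exists exactly when the graph has no $K_4$ minor.
- **The Hydra effect** (Theorem 4). On a tree we determine, up to constants, the total shortcut weight after each round of PEEL. It can grow exponentially while the remaining shortcuts become independent of the label.
- **A sharp threshold** (Theorem 5, Corollary 6). Amplification is bounded below Dobrushin's threshold and unbounded above it. Sufficiently weak dependence preserves exact monotonicity. The positive results allow any graph, any signs of the couplings and any number of shortcuts.
- **An inverse covariance bound** (Proposition 7). The matrix that classically bounds the covariance of an Ising model also bounds, up to diagonal scaling, the inverse of every principal submatrix.

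## 2 Setup: Dependent Shortcuts, Coverage, and Reliance

**Data.** The label $Y\in\{\pm1\}$ is uniform and $X=YZ$, where $Z=(Z_c,Z_1,\dots,Z_k)\in\{\pm1\}^{1+k}$ is independent of $Y$. Feature magnitudes only rescale logistic weights, so we set them to $1$. The core $Z_c$ is independent of the shortcuts, with $\mathbb P(Z_c=1)=p\in(\frac12,1)$. The shortcuts have law

$$
\nu(z)\propto\exp\Big(\sum_{i<j}J_{ij}z_iz_j+\frac12\sum_jh_jz_j\Big),\tag{1}
$$

where $J$ is symmetric with zero diagonal. Let $\sigma$ be the logistic function and $\lambda=\sigma^{-1}$. The *salience* of coordinate $v$ is $s_v=\lambda(\mathbb P(Z_v=1))$. Taking $J=0$ and $h_j>0$ gives the logistic regime of Alavi (2026).

**Dependence.** The model is *on a graph* $\mathcal G$ if $J$ vanishes off the edges of $\mathcal G$. Its *Dobrushin coefficient* is

$$
\alpha(J)=\max_i\sum_j\Theta_{ij},\qquad \Theta_{ij}=\tanh|J_{ij}|.
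$$

The inequality $\alpha(J)<1$ is the usual field-independent form of the uniqueness condition of Dobrushin (1968).

**Coverage.** Covering $K\subseteq[k]$ replaces each $Z_j$, $j\in K$, by an independent uniform sign and changes nothing else. Put $U=[k]\setminus K$ and $W=\{c\}\cup U$. The logistic risk on edited data is strictly convex and coercive, so it has a unique minimizer $w^K$. By sign symmetry, $w^K_j=0$ for $j\in K$. Thus $w^K$ minimizes

$$
L(w)=\mathbb E\,\ell(w\cdot Z),\qquad \ell(t)=\log(1+e^{-t}),
$$

over $\mathbb R^W$, the vectors supported on $W$. Independent false accepts at rate $\delta<\frac12$ merely replace $p$ by $p(1-\delta)+(1-p)\delta$ in training, so we omit them.

**Reliance and the worst group.** A *flip group* has an intact core and a prescribed sign for each $Z_j$. Define

$$
R(K)=\sum_{j\in U}|w^K_j|,\qquad M(K)=w_c^K-R(K),\qquad \Lambda(K)=\sum_{j\in U}|s_j|.
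$$

Here $R$ is the *reliance*, $M$ is the smallest margin over the $2^k$ flip groups, and $\Lambda$ is the *residual salience*. A cover is *sufficient* if $M(K)>0$. Worst-group accuracy (WGA) is $1$ for a sufficient cover and $0$ otherwise. For independent shortcuts, $R=\Lambda$ and $M=\lambda(p)-\Lambda$.

**Discovery.** At the population level, a round of PEEL covers every shortcut whose edit changes the current logit, that is, every $j$ with $w_j^K\ne0$.

## 3 Theory

Proofs are in Appendix A. We begin with three facts that need no bound on the dependence. Write $\nu_U$ for the law of the uncovered shortcuts.

**Lemma 1.** *For every model and cover:*

*(a) The Bayes log-odds on edited data have worst-group margin*
$$M_{\rm Bayes}(K)=\lambda(p)-\max_z\log\frac{\nu_U(z)}{\nu_U(-z)},$$
*which is non-decreasing in $K$. If the log-ratio is linear in $z$, then $w^K\cdot x$ equals the Bayes log-odds.*

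*(b) $|w_c^K-\lambda(p)|\le R(K)$, so $M(K)\ge\lambda(p)-2R(K)$.*

*(c) If $K$ is sufficient, then $R(K)\le2/(1-p)^2$.*

Under (1), logistic regression is well specified before any edit, with $w^\emptyset=(\lambda(p),h)$. Any loss of monotonicity therefore comes from misspecification that the edits themselves create.

### 3.1 Safe orders and the worst group

Fix an order $j_1,\dots,j_k$ of the shortcuts and let $K_r=\{j_1,\dots,j_r\}$. Let $Q_r$ be the connected component of $j_r$ in the subgraph of $\mathcal G$ induced on $K_r$. The *elimination width* of the order is the largest number of outside neighbours of any $Q_r$. Call the order *safe* if WGA is non-decreasing along $K_0,\dots,K_k$ for every model on $\mathcal G$.

**Theorem 2 (Safe orders).** *For every fixed $p\in(\frac12,1)$, an order is safe if and only if its elimination width is at most two. In that case $M(K_r)$ itself is non-decreasing.*

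The counterexamples can be chosen with positive couplings and positive fields. They need neither competition between shortcuts nor an inaccurate core.

The least elimination width of a graph is its treewidth (Bodlaender et al., 2012), which is at most two exactly when the complete graph on four vertices is not a minor (Bodlaender, 1998). A connected subset of a path or cycle has at most two outside neighbours, whereas an order that starts at a vertex of degree at least three has width at least three. This gives the following.

**Corollary 3.** *Some order is safe if and only if $\mathcal G$ has no $K_4$ minor. Every order is safe if and only if $\mathcal G$ has maximum degree at most two.*

The smallest failure under (1) thus has four shortcuts, a hub and three proxies.

### 3.2 The Hydra effect

Place the shortcuts on a complete $d$-ary tree of depth $n$, with $d\ge2$. Let $\tanh J_{ij}=\theta\in(0,1)$ on every edge, and put a field $h>0$ at the root only. Each child copies its parent with probability $(1+\theta)/2$, so every shortcut is positively correlated with the label. In this subsection $K_r$ consists of levels $0,\dots,r-1$. Set

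$$
V_r=1+\Big(1-\frac1d\Big)\sum_{i=1}^r(d\theta^2)^i,\qquad g_r=\frac{(d\theta)^r}{V_r}.
$$

**Theorem 4 (Hydra).** *Let $0\le r\le n$.*

*(i) The model trained with cover $K_r$ gives equal positive weights to level $r$ and zero weight to every other shortcut. Hence PEEL has cover $K_r$ after $r$ rounds.*

*(ii) For a constant $C=C(p,h)$, we have $|w_c^{K_r}|\le C$ and*
$$4(1-p)\tanh(h/2)\,g_r\le R(K_r)\le Cg_r.$$

*(iii) Suppose $h<\lambda(p)$ and $d\theta>1$. The empty cover is sufficient, but $M(K_r)\to-\infty$ exponentially fast as $r\to\infty$ with $n\ge r$. If at test time the shortcuts are independent, each aligned with a fixed probability $\rho'<\frac12$, then accuracy is $p$ for $r=0$ and tends to $0$ with $r$.*

For fixed $d$ and $\theta$, the growth rate is

$$
g_r\asymp
\begin{cases}
(d\theta)^r,& d\theta^2<1,\\
d^{r/2}/(r+1),& d\theta^2=1,\\
\theta^{-r},& d\theta^2>1.
\end{cases}
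$$

One edit can already do great harm. On a star with $\theta=d^{-1/2}$, covering the hub multiplies reliance by a factor of order $\sqrt k$.

When $d\theta^2\le1$, the laws of level $r$ given the two values of the root merge in total variation (Bleher et al., 1995; Evans et al., 2000). For $1/d<\theta\le1/\sqrt d$, the uncovered shortcuts therefore become jointly independent of the label while their total weight diverges.

### 3.3 Weak dependence and a sharp threshold

A deep tree has $\alpha(J)=(d+1)\theta$. For large $d$, the condition $d\theta>1$ is met as soon as $\alpha(J)$ slightly exceeds $1$. No graph or choice of signs produces unbounded amplification below that value.

**Theorem 5 (Weak dependence).**

*(i) For every $\alpha<1$, $p$ and $B>0$ there is $C=C(\alpha,p,B)$ with the following property. If $\alpha(J)\le\alpha$ and $\min\{R(K),\Lambda(K)\}\le B$, then*
$$\Lambda(K)/C\le R(K)\le C\Lambda(K).$$

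*(ii) There is $C=C(p)$ such that, if $\alpha(J)\le\frac12$, $K$ is sufficient and $j\notin K$, then*
$$\Big|M(K\cup\{j\})-M(K)-|w_j^K|\Big|\le C\alpha(J)\,|w_j^K|.$$
*Hence WGA is non-decreasing in coverage whenever $\alpha(J)\le\alpha_0(p):=\min\{\frac12,\frac1C\}$.*

Part (i) extends the additive rule $R=\Lambda$, up to constants, to the whole Dobrushin regime. Part (ii) does not follow from continuity at $J=0$, because $k$ is unbounded and $w_j^K$ may be arbitrarily small.

Define the *amplification factor* $\mathcal A(\alpha,p)$ as the least constant such that $R(K')\le\mathcal A(\alpha,p)R(K)$ for all $k$, all models with $\alpha(J)\le\alpha$, all sufficient $K$ and all $K'\supseteq K$.

**Corollary 6 (Sharp threshold).** *Fix $p\in(\frac12,1)$.*

*(a) If $\alpha<1$, then $\mathcal A(\alpha,p)<\infty$. There is $\varepsilon(\alpha,p)>0$ such that, in any model with $\alpha(J)\le\alpha$, a cover with $R(K)\le\varepsilon(\alpha,p)$ stays sufficient under every enlargement.*

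*(b) If $\alpha>1$, then $\mathcal A(\alpha,p)=\infty$. For every $\varepsilon>0$ there is a model with $\alpha(J)\le\alpha$ and $R(\emptyset)\le\varepsilon$ on which finitely many rounds of PEEL lower WGA from $1$ to $0$.*

The difficulty in Theorem 5 is that reliance is an $\ell_1$ norm. Convexity controls the weights in $\ell_2$, and converting that bound loses a factor $\sqrt k$. The next result removes the loss. Treat the core as an isolated vertex with field $\lambda(p)$, and put $\Sigma=\operatorname{Cov}(Z)$ and $D=(I-\Theta)^{-1}$.

**Proposition 7 (Inverse covariance).** *Let $\alpha(J)<1$ and $\chi_v=\mathbb E\operatorname{Var}(Z_v\mid Z_{-v})$. For all fields, every set $W$ of coordinates and all $u,v\in W$,*
$$\big|(\Sigma_{WW}^{-1})_{uv}\big|\le D_{uv}/\chi_v.$$

The bound $|\Sigma_{uv}|\le D_{uv}$ is classical (Föllmer, 1982). To control the inverse, we run Dobrushin's contraction on the *ranges* of discrete derivatives instead of their suprema. This loses nothing because the influence of one spin on another has a fixed sign.

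## 4 Consequences for PEEL

Full coverage remains sufficient, so the danger lies in stopping early. In Theorem 4, PEEL stops at $K_r$ if it is limited to $r$ rounds or has no edits for level $r$. The resulting model is exactly invariant to every edit in its bank. Tests based on those edits therefore cannot reveal the damage.

With dependent shortcuts, the most salient one can be the wrong one to cover first. On a forest, repeatedly covering a leaf or isolated vertex of the uncovered forest has width at most one and is safe. On the tree above, PEEL proceeds in the opposite direction.

The experiments on monotonicity in Alavi (2026) use conditionally independent shortcuts. Theorem 2 suggests a harder benchmark: one shortcut with at least three proxies that its edit leaves intact.

## 5 Related Work

**Multiple shortcuts.** The model, the flip groups, PEEL and monotonicity for $J=0$ are due to Alavi (2026). The later analysis of Alavi (2027) has one spurious attribute. Zheng and Makar (2022) identify a sufficient set of shortcuts to remove. The closest negative result is by Khani and Liang (2021). In overparameterized minimum-norm regression, they show that deleting one spurious feature can raise the weight on another and the error under perturbations of it. Our effect occurs with infinite data, concerns the worst case over all shortcuts including the removed ones, and has a threshold.

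**Regression on Ising variables.** Bento and Montanari (2009) relate the failure of logistic structure learning to strong couplings. Meng et al. (2023) compute least-squares coefficients on tree-like graphs at zero field. Their coefficient $\theta/(1+(d-1)\theta^2)$ is our $g_1/d$. Loh and Wainwright (2013) study when inverse covariances of discrete models are sparse. We know of no earlier form of Proposition 7. The positive half of Theorem 2 uses classical decimation (Saul and Jordan, 1994).

**Stein's method.** That generalized linear coefficients are proportional to least-squares coefficients goes back to Brillinger (1982) for Gaussian covariates, with approximate extensions by Erdogdu et al. (2019). Lemma 9 uses an $\ell_1$ version of this idea. Controlling a Stein kernel by second derivatives follows Chatterjee (2009). The scalar comparison in Lemma 11 is that of Bresler and Nagaraj (2019) and Reinert and Ross (2019).

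## 6 Discussion

Whether partial coverage protects the worst group depends on how the shortcuts are coupled. Orders of width at most two protect it at every coupling strength, and sufficiently weak couplings protect it on every graph. The possible amplification becomes unbounded past Dobrushin's threshold.

We do not decide whether $\mathcal A(1,p)$ is finite, or whether exact monotonicity extends from $\alpha_0(p)$ up to $1$. The results concern a linear head at the population level, and we report no experiments.

### AI use statement

An AI system formulated the results and wrote this paper. The proofs have not been independently reviewed or machine-checked.

## A Proofs

Throughout, $q=1-p$ and $m=\mathbb EZ$, so $|m_v|=\tanh(|s_v|/2)\le|s_v|/2$. The minimizer $w=w^K$ is characterized by

$$
\mathbb E[\sigma(-w\cdot Z)Z_W]=0.\tag{2}
$$

### A.1 Proof of Lemma 1

(a) The Bayes log-odds at $x$ are $\lambda(p)x_c+\log(\nu_U(x_U)/\nu_U(-x_U))$, which gives the formula. A bound $\nu_U(z)\le t\,\nu_U(-z)$ valid for all $z$ survives summation over a coordinate, which gives monotonicity. If the log-odds are linear, they minimize the logistic risk because the loss is proper.

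(b) Put $T=w_U\cdot Z_U$, so $|T|\le R$. The core equation in (2) is

$$
p\,\mathbb E\sigma(-w_c-T)=q\,\mathbb E\sigma(w_c-T).\tag{3}
$$

It gives $p\sigma(-w_c-R)\le q\sigma(w_c+R)$ and $p\sigma(R-w_c)\ge q\sigma(w_c-R)$. These say that $w_c-R\le\lambda(p)\le w_c+R$.

(c) If $w_c>R$, the right side of (3) is at least $q/2$, and the left side is at most $\frac12\mathbb P(T\le0)+e^{-w_c}$. Also $\log2=L(0)\ge L(w)\ge qw_c\,\mathbb P(T\le0)$. Hence

$$
\frac q2\le\frac{\log2}{2qw_c}+\frac1{ew_c},
$$

and $R<w_c\le2/q^2$. ∎

### A.2 Proof of Theorem 2

*Sufficiency.* Suppose the width is at most two. Every component of the subgraph induced on $K_r$ equals $Q_i$, where $j_i$ is its last covered vertex. It therefore has at most two outside neighbours.

The sum of (1) over the covered spins factorizes over these components. Each factor is a positive function of at most two spins, so its logarithm is a polynomial of degree at most two. Thus $\nu_U$ again has the form (1), and its log-ratio is linear. By Lemma 1(a), $M(K_r)=M_{\rm Bayes}(K_r)$ is non-decreasing.

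*Three proxies.* Write $\lambda=\lambda(p)$. Let $Z_0$ be a covered shortcut with $\mathbb P(Z_0=1)=p$. Let the uncovered shortcuts be $Z_0\xi_1,Z_0\xi_2,Z_0\xi_3$, where the $\xi_i$ are independent signs with $\mathbb P(\xi_i=-1)=\varepsilon$. For $\varepsilon>0$, symmetry gives them a common weight $t/3$, and $(w_c,t)$ minimizes

$$
L_\varepsilon=\mathbb E\,\ell\big(w_cZ_c+tZ_0(\xi_1+\xi_2+\xi_3)/3\big)=(1-3\varepsilon)L_0+3\varepsilon\widetilde L+O(\varepsilon^2),
$$

where $\widetilde L=\mathbb E\,\ell(w_cZ_c+tZ_0/3)$. The function $L_0$ has minimizer $(\lambda,\lambda)$ and a positive definite Hessian. By the implicit function theorem, the minimizer is smooth in $\varepsilon$ near $0$.

Use the coordinates $\mu=w_c-t$ and $\pi=w_c+t$. For small $\varepsilon$, $\mu$ is the worst-group margin. Since

$$
L_0=\mathbb E[\ell(\pi Z_c);Z_0=Z_c]+\mathbb E[\ell(\mu Z_c);Z_0\ne Z_c],
$$

the Hessian of $L_0$ is diagonal. Therefore $\mu(0)=0$ and $\mu'(0)=-3\,\partial_\mu\widetilde L/\partial_\mu^2L_0$. At $(w_c,t)=(\lambda,\lambda)$,

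$$
\begin{aligned}
-3\,\partial_\mu\widetilde L
&=p^2\sigma(-\tfrac{4\lambda}3)-q^2\sigma(\tfrac{4\lambda}3)+2pq\big[\sigma(-\tfrac{2\lambda}3)-\sigma(\tfrac{2\lambda}3)\big]\\
&=pq\sinh(\lambda/3)\Big[\frac1{\cosh(2\lambda/3)}-\frac2{\cosh(\lambda/3)}\Big]<0.
\end{aligned}
$$

Fix a small $\varepsilon>0$ with $\mu(\varepsilon)<0$. The minimizer depends continuously on the law of $Z_W$ among laws of full support. So the margin stays negative when the log-odds of $Z_0$ are lowered to some $h\in(0,\lambda)$ close to $\lambda$.

*Necessity.* Suppose $Q_r$ has distinct outside neighbours $u_1,u_2,u_3$. Put the field $h$ at $j_r$ and a coupling $J_*$ on a spanning tree of $Q_r$. Join each $u_i$ to $Q_r$ by one edge with $\tanh J=1-2\varepsilon$. Set all other parameters to zero.

Under $K_{r-1}$, the only nonzero field is at an uncovered vertex. The log-ratio is therefore $hz_{j_r}$, and $M(K_{r-1})=\lambda-h>0$.

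Under $K_r$, let $J_*\to\infty$. The uncovered law tends to the three-proxy law together with independent uniform signs, which receive weight zero. Hence $M(K_r)<0$ for large finite $J_*$. Both strict inequalities survive small positive values of the remaining fields and edge couplings. ∎

### A.3 Proof of Theorem 4

(i) First minimize over the core and level $r$ only. Tree automorphisms act transitively on that level, so its weights are equal. If $v$ lies $i$ levels below its level-$r$ ancestor $u$, the conditional mean of $Z_v$ given the core and level $r$ is $\theta^iZ_u$. Equation (2) for $v$ then follows from (2) for $u$, so the restricted minimizer is $w^{K_r}$. Positivity is shown next.

(ii) Let $N$ be the sum of the spins at level $r$. Each such vertex has $(d-1)d^{i-1}$ vertices of the same level at distance $2i$, and each corresponding product of spins has mean $\theta^{2i}$. Thus $\mathbb EN^2=d^rV_r$. Also $\mathbb EN=\tanh(h/2)(d\theta)^r$.

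Put $\zeta=N/\sqrt{d^rV_r}$ and write $w\cdot Z=w_cZ_c+\tau\zeta$. Then

$$
R(K_r)=|\tau|\sqrt{d^r/V_r},\qquad \mathbb E\zeta\cdot\sqrt{d^r/V_r}=\tanh(h/2)\,g_r.\tag{4}
$$

Equation (2) gives

$$
\mathbb E\sigma(-w_cZ_c)\;\mathbb E\zeta=\tau\,\mathbb E\Big[\zeta^2\int_0^1\sigma'(w_cZ_c+u\tau\zeta)\,du\Big].\tag{5}
$$

The first factor lies in $[q,p]$, and $0<\sigma'\le\frac14$. Hence $\tau\ge4q\,\mathbb E\zeta>0$. With (4), this proves the lower bound.

For the upper bound, write $\zeta=Z_0\xi$, where $Z_0$ is the root and $\xi$ depends only on the copying errors. In a zero-field ferromagnet, a four-point correlation is at most the sum, over the three pairings, of the products of two-point correlations (Lebowitz, 1974). The law of $\xi$ does not depend on $h$, so $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le3$. It follows that $\mathbb E|\xi|\ge3^{-1/2}$ and $\mathbb E[\xi^2;|\xi|\le3]\ge\frac23$.

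Given $\xi$, both terms of $w\cdot Z$ are nonpositive with probability at least $q\sigma(-h)$. Therefore

$$
\log2\ge L(w)\ge q\sigma(-h)\big(|w_c|+\tau/\sqrt3\big).
$$

This bounds $|w_c|$ and $\tau$ in terms of $p$ and $h$. Now (5) gives $\mathbb E\zeta\ge\frac23\tau\sigma'(|w_c|+3\tau)\ge\tau/C$, and (4) proves the upper bound.

(iii) We have $M(\emptyset)=\lambda(p)-h>0$. The unedited model thus follows the core on every input and has accuracy $p$. If $d\theta>1$, then $g_r$ grows exponentially, and (ii) gives the claim about $M(K_r)$. Under the test law, the margin is $w_cZ_c+R(K_r)N/d^r$, and $N/d^r\to2\rho'-1<0$ in probability. ∎

### A.4 A maximum principle and the proof of Proposition 7

From now on, $\nu$ includes the core as an isolated vertex, and $\alpha(J)\le\alpha<1$. The matrix $D=\sum_{n\ge0}\Theta^n$ is symmetric and nonnegative. Its operator norms on $\ell_1$, $\ell_2$ and $\ell_\infty$ are at most $1/(1-\alpha)$. Inequalities between vectors are entrywise.

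Write a function on the cube as $F=\mathsf A_vF+z_v\partial_vF$, where neither $\mathsf A_vF$ nor $\partial_vF$ depends on $z_v$. Thus $\mathsf A_v$ averages over $z_v=\pm1$, and

$$
\partial_v(FG)=\mathsf A_vF\,\partial_vG+\partial_vF\,\mathsf A_vG.
$$

Put $\omega_v(F)=\max|\partial_vF|$ and

$$
t_u=\mathbb E[Z_u\mid Z_{-u}]=\tanh\Big(\frac{h_u}2+\sum_vJ_{uv}Z_v\Big).
$$

The identity $\frac12[\tanh(x+J)-\tanh(x-J)]=\sinh2J/(\cosh2x+\cosh2J)$ shows that $\partial_vt_u$ has the sign of $J_{uv}$ everywhere, and that $|\partial_vt_u|\le\Theta_{uv}$.

Let $\mathcal LF=\sum_u(z_u-t_u)\partial_uF$, the negative of the Glauber generator. Conditioning on $Z_{-u}$ gives

$$
\mathbb E[(Z_u-t_u)\Phi]=\mathbb E[(1-t_u^2)\partial_u\Phi],\qquad
\mathbb E[\Phi\,\mathcal LF]=\sum_u\mathbb E[(1-t_u^2)\,\partial_u\Phi\,\partial_uF].\tag{6}
$$

Hence $\mathcal L$ is self-adjoint in $L^2(\nu)$ and its kernel consists of the constants. The equation $\mathcal LF=\Phi-\mathbb E\Phi$ is therefore solvable for every $\Phi$. Applying $\partial_v$ to it gives

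$$
\partial_vF+\sum_{u\ne v}(z_u-\mathsf A_vt_u)\,\partial_u\partial_vF=\partial_v\Phi+P_v,\qquad
P_v=\sum_{u\ne v}\partial_vt_u\;\mathsf A_v\partial_uF.
$$

At a maximizer of any function $G$, we have $z_u\partial_uG\ge0$, so $(z_u-t)\partial_uG\ge0$ whenever $|t|\le1$. The signs reverse at a minimizer. Taking $G=\partial_vF$ gives the maximum principle

$$
\min(\partial_v\Phi+P_v)\le\partial_vF\le\max(\partial_v\Phi+P_v).\tag{7}
$$

In particular $\omega(F)\le\omega(\Phi)+\Theta\omega(F)$. With (6), this recovers the classical estimates

$$
\omega(F)\le D\omega(\Phi),\qquad|\operatorname{Cov}(\Phi,\Psi)|\le\omega(\Psi)^\top D\,\omega(\Phi).\tag{8}
$$

*Proof of Proposition 7.* Let $x\in\mathbb R^W$ and solve $\mathcal LF=x\cdot(Z-m)$. Put $y_v=(\Sigma x)_v/\chi_v$ for $v\in W$, and $y_v=0$ otherwise. Since $\chi_v=\mathbb E(1-t_v^2)$, equation (6) with $\Phi=Z_v$ shows that $y_v$ is a weighted average of $\partial_vF$ for $v\in W$.

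Let $r_u$ be the length of the smallest interval containing $0$ and all values of $\partial_uF$. That interval also contains the values of $\mathsf A_v\partial_uF$. Because $\partial_vt_u$ has a fixed sign, the product $\partial_vt_u\,\mathsf A_v\partial_uF$ lies in an interval of length $\Theta_{uv}r_u$ that contains $0$. So $P_v$ lies in an interval of length $(\Theta r)_v$ that contains $0$.

By (7), $\partial_vF$ lies in an interval $I_v$ of length $(\Theta r)_v$ that contains $x_v$. This interval also contains $y_v$. For $v\in W$ that follows from the averaging property, and for $v\notin W$ we have $y_v=0=x_v$. Hence

$$
r\le|y|+\Theta r,\qquad|x|\le|y|+\Theta r.
$$

The first inequality gives $r\le D|y|$. The second then gives $|x|\le(I+\Theta D)|y|=D|y|$. Take $x$ to be column $v$ of $\Sigma_{WW}^{-1}$. ∎

Since $\operatorname{artanh}$ is superadditive, $\sum_u|J_{uv}|\le\beta:=\operatorname{artanh}\alpha$. All conditional log-odds of $Z_v$ lie in $[h_v-2\beta,h_v+2\beta]$, and so does $s_v$. Thus $\chi_v\ge\cosh^{-2}(|s_v|/2+2\beta)$. If $|s_v|\le B$ on $W$, Proposition 7 and symmetry give

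$$
\|x\|_1\le C\|\Sigma_{WW}x\|_1,\qquad \|x\|_2^2\le C\operatorname{Var}(x\cdot Z)\qquad(x\in\mathbb R^W),\tag{9}
$$

with $C=C(\alpha,B)$.

### A.5 From covariances to logistic weights

In this subsection, $C$ and the constants in $O(\cdot)$ depend only on $\alpha$ and $B$.

**Lemma 8.** *For every vector $\epsilon$ with $\|\epsilon\|_\infty\le1$ there are functions $\kappa_v$ with $|\kappa_v|\le C$ such that, for all $\Phi$,*
$$\operatorname{Cov}(\epsilon\cdot Z,\Phi)=\sum_v\mathbb E[\kappa_v\,\partial_v\Phi].$$
*For all vectors $x$ and functions $|\psi|\le1$,*
$$\mathbb E\Big[\psi\sum_vx_v\kappa_v\Big]=(\mathbb E\psi)\,\epsilon^\top\Sigma x+O(\|x\|_2).$$

*Proof.* Solve $\mathcal LF=\epsilon\cdot(Z-m)$ and set $\kappa_v=(1-t_v^2)\partial_vF$. The first identity is (6), and $\omega_v(F)\le1/(1-\alpha)$ by (8).

Let $H_{iv}=\max|\partial_i\partial_vF|$, a symmetric matrix with zero diagonal. For $i\ne v$, applying $\partial_i\partial_v$ to the equation for $F$ gives

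$$
\begin{aligned}
&2\,\partial_i\partial_vF+\sum_{u\ne i,v}(z_u-\mathsf A_i\mathsf A_vt_u)\,\partial_u\partial_i\partial_vF\\
&\quad=\sum_{u\ne i,v}\big[\mathsf A_v\partial_it_u\;\mathsf A_i\partial_v\partial_uF+\mathsf A_i\partial_vt_u\;\mathsf A_v\partial_i\partial_uF+\partial_i\partial_vt_u\;\mathsf A_i\mathsf A_v\partial_uF\big].
\end{aligned}
$$

Since $|\tanh''|\le1$, we have $|\partial_i\partial_vt_u|\le|J_{ui}J_{uv}|$. Evaluating at the extrema of $\partial_i\partial_vF$ yields

$$
2H_{iv}\le(\Theta H)_{iv}+(H\Theta)_{iv}+\frac1{1-\alpha}\sum_u|J_{ui}J_{uv}|.
$$

Sum over $i$. The largest column sum $H_*$ satisfies $2H_*\le2\alpha H_*+\beta^2/(1-\alpha)$, so $H_*\le C$.

By the product rule, $\omega_i(\kappa_v)\le H_{iv}+2\Theta_{iv}/(1-\alpha)$. The right side is a symmetric matrix with bounded row sums. Hence $\Gamma=\sum_vx_v\kappa_v$ has $\|\omega(\Gamma)\|_2\le C\|x\|_2$, and (8) gives $\operatorname{Var}\Gamma\le C\|x\|_2^2$. Since $\mathbb E\Gamma=\epsilon^\top\Sigma x$, Cauchy–Schwarz finishes the proof. ∎

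**Lemma 9.** *If $\|s_W\|_1\le B$, then $\|w^K\|_1\le C$.*

*Proof.* Put $w=w^K$ and $S=w\cdot Z$. We first bound $\|w\|_2$.

The tilted laws $\nu_\phi\propto e^{\phi\cdot z}\nu$, for $\phi\in\mathbb R^W$, have the same couplings as $\nu$. The map from $\phi$ to the mean of $Z_W$ is a diffeomorphism onto $(-1,1)^W$, and its Jacobian is the covariance of $Z_W$ (Wainwright and Jordan, 2008, Chapter 3).

Move the mean linearly from $m_W$ to $0$. Saliences on $W$ stay bounded by $B$, so (9) applies along the path and gives $\|\phi\|_1\le C\|m_W\|_1\le C$ at its end. The final law $\nu'$ therefore satisfies $\nu\ge e^{-2\|\phi\|_1}\nu'\ge\nu'/C$.

Under $\nu'$, the variable $S$ is centred, and $\mathbb E'S^2\ge\|w\|_2^2/C$ by (9). By (8), its variance under every tilt is at most $C\|w\|_2^2$. These variances are the second derivatives of $\tau\mapsto\log\mathbb E'e^{\tau S}$. Hence $S$ is sub-Gaussian and $\mathbb E'S^4\le C\|w\|_2^4$. Hölder's inequality gives $\mathbb E'|S|\ge\|w\|_2/C$, so

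$$
\log2\ge L(w)\ge\mathbb E\max(-S,0)\ge\mathbb E'|S|/C\ge\|w\|_2/C.
$$

Thus $\|w\|_2\le C$. Chebyshev's inequality under $\nu'$ now gives $\mathbb E\sigma'(S)\ge1/C$.

Equation (2) can be written as

$$
\operatorname{Cov}(Z_W,\sigma(S))=\mathbb E\sigma(-S)\;m_W.\tag{10}
$$

Let $\epsilon$ consist of the signs of $\Sigma_{WW}w$, extended by zero. Taylor's theorem gives $|\partial_v\sigma(S)-w_v\sigma'(S)|\le w_v^2$. By (10) and Lemma 8,

$$
\mathbb E\sigma(-S)\;\epsilon\cdot m=\mathbb E\sigma'(S)\,\|\Sigma_{WW}w\|_1+O(\|w\|_2+\|w\|_2^2).
$$

The left side is at most $B/2$. So $\|\Sigma_{WW}w\|_1\le C$, and (9) applies. ∎

**Lemma 10.** *If $\|s_W\|_1\le B$ and $w,w'\in\mathbb R^W$ have $\ell_1$ norms at most $B$, then*
$$\|w-w'\|_1\le C\,\|\nabla_WL(w)-\nabla_WL(w')\|_1.$$

*Proof.* Put $x=w-w'$, $T=x\cdot Z$ and $\psi=\int_0^1\sigma'((w'+\tau x)\cdot Z)\,d\tau$. Then $\sigma'(B)\le\psi\le1$ and $\|\omega(\psi)\|_1\le B$. The difference of gradients is $e=\mathbb E[\psi TZ_W]$.

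By (9), $x\cdot e=\mathbb E[\psi T^2]\ge\|x\|_2^2/C$, so $\|x\|_2\le C\|e\|_1$. By (8) and $\|m_W\|_1\le B/2$, we also have $\mathbb E|T|\le C\|x\|_2$. The product rule gives

$$
|\partial_v(\psi T)-x_v\psi|\le\omega_v(\psi)\big(|T|+2\|x\|_2\big).
$$

Let $\epsilon$ consist of the signs of $\Sigma_{WW}x$, extended by zero. Lemma 8 yields

$$
\epsilon\cdot e=(\epsilon\cdot m)\,\mathbb E[\psi T]+\sum_v\mathbb E[\kappa_v\,\partial_v(\psi T)]
=(\mathbb E\psi)\,\|\Sigma_{WW}x\|_1+O(\|x\|_2).
$$

Hence $\|\Sigma_{WW}x\|_1\le C\|e\|_1$, and (9) finishes the proof. ∎

### A.6 Proof of Theorem 5(i) and Corollary 6

*Proof of Theorem 5(i).* Suppose $\Lambda(K)\le B$. Then $\|s_W\|_1\le\lambda(p)+B$, so $\|w^K\|_1\le C$ by Lemma 9. At the core-only vector $w^0=(\lambda(p),0)$, the gradient is $\nabla_WL(w^0)=(0,-2pq\,m_U)$. Lemma 10 gives

$$
R(K)\le\|w^K-w^0\|_1\le C\|m_U\|_1\le C\Lambda(K).
$$

Suppose instead that $R(K)\le B$. By Lemma 1(b), $S=w^K\cdot Z$ satisfies $\sigma(-S)\ge b:=\sigma(-\lambda(p)-2B)$ everywhere. Use (10) and (8), noting that $\omega_v(\sigma(S))\le|w^K_v|/4$ and $D_{jc}=0$ for $j\in U$. This gives

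$$
b\,\|m_U\|_1\le\frac{R(K)}{4(1-\alpha)}.
$$

For $j\in U$, equation (2) reads $\mathbb E[\sigma(-S);Z_j=1]=\mathbb E[\sigma(-S);Z_j=-1]$, so $|s_j|\le\log(1/b)$. On this range $|s_j|\le C|m_j|$. Hence $\Lambda(K)\le CR(K)$.

Each hypothesis thus implies the other with a larger constant, so both inequalities hold in either case. ∎

*Proof of Corollary 6.* (a) For sufficient $K$, Lemma 1(c) and Theorem 5(i) give $\Lambda(K')\le\Lambda(K)\le CR(K)\le C'$. A second application gives $R(K')\le C''R(K)$.

Note that $\mathcal A\ge1$, and take $\varepsilon(\alpha,p)=\lambda(p)/(4\mathcal A)$. If $R(K)\le\varepsilon(\alpha,p)$, Lemma 1(b) shows first that $K$ is sufficient and then that $M(K')\ge\lambda(p)/2$.

(b) Choose $d$ so large that $\theta=\alpha/(d+1)<1$ and $d\theta>1$. Apply Theorem 4 with $0<h<\min\{\varepsilon,\lambda(p)\}$. Then $R(\emptyset)=h$, while $R(K_r)\to\infty$ and $M(K_r)\to-\infty$. ∎

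### A.7 Proof of Theorem 5(ii)

Put $\eta=\alpha(J)\le\frac12$. Constants now depend only on $p$. Since $K$ is sufficient, Lemma 1(c) and Theorem 5(i) give $\|s_W\|_1\le C$. By Lemma 9, $w=w^K$ and $w'=w^{K\cup\{j\}}$ have $\ell_1$ norms at most $C$.

Let $\mathbb E^\otimes$ refer to the product law with the same marginals as $\nu$. Define

$$
\|\Phi\|_*=\|\omega(\Phi)\|_1+\sum_v\|\omega(\partial_v\Phi)\|_1.
$$

**Lemma 11.** *For every $\Phi$,* $\;\big\|\mathbb E[\Phi Z_W]-\mathbb E^\otimes[\Phi Z_W]\big\|_1\le C\eta\|\Phi\|_*$.

*Proof.* The function $t_v$ has mean $m_v$ and oscillation at most $2\eta$, so $|t_v-m_v|\le2\eta$. Given $\Psi$, solve $\sum_v(z_v-m_v)\partial_vF=\Psi-\mathbb E^\otimes\Psi$. By (8) for the product law, $\omega(F)\le\omega(\Psi)$. Taking expectations under $\nu$ gives

$$
|\mathbb E\Psi-\mathbb E^\otimes\Psi|=\Big|\sum_v\mathbb E[(t_v-m_v)\partial_vF]\Big|\le2\eta\|\omega(\Psi)\|_1.\tag{11}
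$$

By (6),

$$
\begin{aligned}
\mathbb E[\Phi Z_v]&=m_v\mathbb E\Phi+\mathbb E[(1-t_v^2)\partial_v\Phi]+\operatorname{Cov}(t_v,\Phi),\\
\mathbb E^\otimes[\Phi Z_v]&=m_v\mathbb E^\otimes\Phi+(1-m_v^2)\,\mathbb E^\otimes\partial_v\Phi.
\end{aligned}
$$

Subtract, and sum the absolute values over $v\in W$. For the first terms, use (11) and $\|m_W\|_1\le C$. For the second, use $|t_v^2-m_v^2|\le4\eta$ and (11) with $\Psi=\partial_v\Phi$. For the last, (8) gives the total bound $\|\Theta D\omega(\Phi)\|_1\le2\eta\|\omega(\Phi)\|_1$. ∎

*The weights are close to the saliences.* Write $s$ for $s_W$, extended by zero. By Lemma 1(a), $s$ is the logistic minimizer under the product law, so $\mathbb E^\otimes[\sigma(-s\cdot Z)Z_W]=0$. Also $\|\sigma(-s\cdot Z)\|_*\le\|s\|_1+\|s\|_1^2\le C$. Lemma 11 gives $\|\nabla_WL(s)\|_1\le C\eta$, and Lemma 10 gives

$$
\|w-s\|_1\le C\eta.\tag{12}
$$

*Deleting one weight leaves a small gradient.* Let $W'=W\setminus\{j\}$. For $x\in\mathbb R^W$, let $x^\circ$ be $x$ with coordinate $j$ set to zero, and put

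$$
\Phi_x=Z_j\int_0^1\sigma'(x^\circ\cdot Z+\tau x_jZ_j)\,d\tau,\qquad\text{so that}\qquad
\sigma(-x^\circ\cdot Z)-\sigma(-x\cdot Z)=x_j\Phi_x.
$$

Under the product law, $s^\circ$ is the minimizer on $W'$. Subtracting the two versions of (2) gives $\mathbb E^\otimes[\Phi_sZ_{W'}]=0$ when $s_j\ne0$. The same holds when $s_j=0$, because $Z_j$ is then uniform and independent of the other factors. The product rule gives $\|\Phi_s\|_*\le C$, so Lemma 11 yields $\|\mathbb E[\Phi_sZ_{W'}]\|_1\le C\eta$.

Next let $\Delta=\Phi_w-\Phi_s$. It is an average of functions $Z_j\,\sigma''(x\cdot Z)\,(y\cdot Z)$ with $\|x\|_1\le C$ and $\|y\|_1\le\|w-s\|_1$. By the product rule and (12), $\max|\Delta|+\|\omega(\Delta)\|_1\le C\eta$. Then (8) and $\|m_W\|_1\le C$ give $\|\mathbb E[\Delta Z_{W'}]\|_1\le C\eta$. Combining the two estimates with (2) for $w$,

$$
\|\nabla_{W'}L(w^\circ)\|_1=|w_j|\,\big\|\mathbb E[\Phi_wZ_{W'}]\big\|_1\le C\eta|w_j|.
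$$

*Conclusion.* Lemma 10 on $W'$ gives $\|w'-w^\circ\|_1\le C\eta|w_j|$. The worst-group margin is $1$-Lipschitz in the $\ell_1$ norm of the weights. It equals $M(K)+|w_j|$ at $w^\circ$ and $M(K\cup\{j\})$ at $w'$, which proves the inequality.

If $C\eta\le1$, every one-element enlargement of a sufficient cover is sufficient. Induction gives monotonicity of WGA. ∎
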